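# An Extragradient Algorithm With Fractional Inertia For Non-Lipschitz Mixed Equilibrium Problems, And A Limit To Acceleration Without A Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized mixed equilibrium problems on a bounded closed convex subset of a Hilbert space. The operator is monotone and uniformly continuous. The diagonal derivative of the bifunction is $\nu$-Hölder and sectorial with half-angle $\theta<\pi/2$; for 2-monotone bifunctions one can take $\theta=\pi/3$. We give an inertial extragradient algorithm without line search whose error bound is a sum of separate terms for the operator and the bifunction. If $\nu>e^{-\pi\cot\theta}$, the bifunction term is polynomially smaller than the optimal monotone rate $N^{-(1+\nu)/2}$. We also disprove the natural formula $\nu(1-2\theta/\pi)$ for the best gain in the exponent. This formula is exact for inverses of a linear sectorial map plus a subdifferential. For general sectorial maps and $\nu<1$, however, no deterministic method with feasible queries gains more than $(1+\nu)\cot^2\theta/(2(1-\nu))$.

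**Key words.** Generalized mixed equilibrium problem; 2-monotone bifunction; Hölder continuity; inertial method; oracle complexity.

**AMS Subject Classification:** 47J20, 47H05, 90C33, 90C60.

## 1 Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex, with diameter at most $D>0$. Given $T,\psi:C\times C\to\mathbb R$ and $G:C\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$\Phi(x,y)+\langle G(x),y-x\rangle\ge0\quad\forall y\in C,\qquad \Phi(x,y):=T(x,y)+\psi(y,x)-\psi(x,x).\tag{1.1}$$

The case $\psi=0$, $G=0$ is the problem of Blum and Oettli [3]. We assume that $\Phi(x,x)=0$ and that $\Phi(x,\cdot)$ is convex and has a gradient $F(x)$ at $x$. Then (1.1) is the variational inequality for $F+G$ on $C$. We measure the error of $x\in C$ by

$$\operatorname{Gap}(x)=\sup_{u\in C}\langle F(u)+G(u),x-u\rangle .$$

When $F+G$ is continuous and monotone, this function is nonnegative and vanishes exactly at the solutions.

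Bnouhachem [4] proposed a double inertial extragradient method for (1.1) coupled with a fixed point problem. His aim was to dispense with Lipschitz continuity. He took $G$ monotone and uniformly continuous, $T$ 2-monotone and $\psi$ generalized skew-symmetric. The last two conditions give

$$\Phi(u,v)+\Phi(v,w)+\Phi(w,u)\le0\qquad\forall u,v,w\in C.\tag{1.2}$$

The speed of his method is supported by experiments, without a rate. This suggests a question: *can a condition such as (1.2) make inertia provably faster when there is neither a Lipschitz constant nor a potential?*

For monotone $\nu$-Hölder maps, $N$ evaluations give the error $O(N^{-(1+\nu)/2})$ [13, 16, 9]. For gradients of convex functions the optimal exponent is larger by $\nu$ [15, 8]. The accelerated methods of Chen, Lan and Ouyang [6] and of Lee, Ryu and Yun [11] allow an additional monotone term, but the accelerated component is a gradient. Azizian et al. [2] accelerate fields without a potential through the spectrum of the Jacobian, and their guarantees for nonlinear problems are local. Tran-Dinh and Nguyen-Trung [17] use the operator form of (1.2) in analysing Lipschitz inclusions, with residual rate $O(1/N)$.

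We work with $\theta$-sectorial maps (Definition 2.1). Condition (1.2) gives $\theta=\pi/3$. Gradients and general monotone maps are the limiting cases $\theta=0$ and $\theta=\pi/2$.

Take $G=0$ and let $F$ range over the $\theta$-sectorial maps with $\|F(x)-F(y)\|\le L\|x-y\|^\nu$. Let $\mathcal A(\theta,\nu)$ be the supremum of the numbers $\gamma$ for which a deterministic method, evaluating $F$ at $N\ge2$ points of $C$, can guarantee

$$\operatorname{Gap}(x)\le K\,LD^{1+\nu}N^{-(1+\nu)/2-\gamma},$$

with $K$ independent of $H,C,D,L,F,N$. Our main result is that, for $0<\theta<\pi/2$ and $0<\nu\le1$,

$$\sup_{0<\beta<1}(\nu p-q)\ \le\ \mathcal A(\theta,\nu)\ \le\ \min\Big\{\nu\Big(1-\frac{2\theta}\pi\Big),\ \frac{(1+\nu)\cot^2\theta}{2(1-\nu)}\Big\}.\tag{1.3}$$

The last fraction is $+\infty$ when $\nu=1$, and $p,q>0$ are determined by

$$p+q=\beta,\qquad \sin\pi p=e^{\pi(1-\beta)\cot\theta}\sin\pi q .$$

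The results have three consequences.

1. **Acceleration needs neither a Lipschitz constant nor a potential.** We have $\mathcal A(\theta,\nu)>0$ whenever $\nu>e^{-\pi\cot\theta}$. Under (1.2) this covers every $\nu\ge0.164$.

2. **The natural interpolation law is false.** The gain $\nu(1-2\theta/\pi)$ matches both limiting cases. It is exact for $\nu=1$, and for every $\nu$ on the subclass of Definition 2.2. For each fixed $\nu<1$, however, $\mathcal A(\theta,\nu)=O((\pi/2-\theta)^2)$ as $\theta\to\pi/2$. The change of behaviour occurs when $1-\nu$ has the order of $\cot\theta$.

3. **The gain survives an arbitrary monotone term.** A monotone $G$ with concave modulus of continuity $\omega$ adds $DN^{-1/2}\omega(DN^{-1/2})$ to the error, up to a factor $N^\varepsilon$. This term is necessary even when $F=0$.

We do not determine $\mathcal A(\theta,\nu)$ exactly for $\nu<1$. We also do not treat the fixed point constraint of [4] or norm convergence of the iterates.

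## 2 Preliminaries

A map $F:C\to H$ is *$n$-cyclically monotone* if $\sum_{i=1}^n\langle F(x_i),x_i-x_{i+1}\rangle\ge0$ whenever $x_i\in C$ and $x_{n+1}=x_1$.

**Definition 2.1** Let $0<\theta<\pi/2$. A continuous map $F:C\to H$ is *$\theta$-sectorial* if every ellipse $x(s)=a+u\cos s+v\sin s$ in $C$, possibly degenerate, satisfies

$$\Big|\int_0^{2\pi}\langle F(x(s)),x'(s)\rangle\,ds\Big|\le\tan\theta\int_0^{2\pi}\langle F(x(s)),x(s)-a\rangle\,ds.\tag{2.1}$$

For linear maps, the link between sectors and cyclic monotonicity goes back to Asplund [1].

**Lemma 2.1**

*(i) A continuous $n$-cyclically monotone map, $n\ge3$, is $\pi/n$-sectorial. Under (1.2), $F$ is 3-cyclically monotone.*

*(ii) A locally Lipschitz map on an open convex subset of $\mathbb R^d$ is $\theta$-sectorial if and only if its Jacobian $J$ satisfies, almost everywhere,*

$$|\langle Ju,v\rangle-\langle Jv,u\rangle|\le\tan\theta\,(\langle Ju,u\rangle+\langle Jv,v\rangle)\qquad\forall u,v.\tag{2.2}$$

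*Equivalently, $|\operatorname{Im}\langle J\zeta,\zeta\rangle|\le\tan\theta\operatorname{Re}\langle J\zeta,\zeta\rangle$ for all $\zeta\in\mathbb C^d$.*

*(iii) Let $F$ be $\theta$-sectorial, let $Q\subset C$ be a polytope, and let $E$ be the direction space of its affine hull. Then $P_EF$ is a uniform limit on $Q$ of $E$-valued maps that are smooth and satisfy (2.2) on a relative neighbourhood of $Q$. In particular, $F$ is monotone.*

**Proof.** (i) Put $\phi=2\pi/n$. Apply cyclic monotonicity to the points $x(s\pm j\phi)$, integrate in $s$, and use

$$x(s)-x(s\pm\phi)=(1-\cos\phi)(x(s)-a)\mp x'(s)\sin\phi .$$

This gives (2.1) with $\theta=\phi/2$. The second claim follows from $\langle F(x),y-x\rangle\le\Phi(x,y)$.

(ii) For a smooth map, Green's theorem expresses the two integrals in (2.1) as the integrals over the unit disc of $\langle Ju,v\rangle-\langle Jv,u\rangle$ and $\langle Ju,u\rangle+\langle Jv,v\rangle$. Thus (2.2) implies (2.1), and shrinking the ellipse gives the converse. Mollification extends this to locally Lipschitz maps.

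(iii) Take $\int P_EF((1-\varepsilon)x+\varepsilon y)\varrho(y)\,dy$, where $\varrho$ is a smooth probability density with compact support in the relative interior of $Q$. This map is smooth near $Q$ and inherits (2.1). Now let $\varepsilon\to0$. Monotonicity follows from (2.2) with $v=0$. □

**Definition 2.2** A $\theta$-sectorial map $F$ is of *linear–convex type* if

$$x\in SF(x)+\partial\varphi(F(x))\qquad\forall x\in C,$$

where $S$ is a bounded linear operator satisfying (2.2) and $\varphi$ is proper, convex and lower semicontinuous.

## 3 Main result

We use the following assumptions.

(C1) $F:C\to H$ is $\theta$-sectorial and $\|F(x)-F(y)\|\le L\|x-y\|^\nu$, where $0<\nu\le1$.

(C2) $G:C\to H$ is monotone and $\|G(x)-G(y)\|\le\omega(\|x-y\|)$, where $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

Every uniformly continuous map on $C$ has such a modulus.

The coefficients of the algorithm depend only on $N\ge1$, $\beta\in(0,1)$ and $R>0$. Define $p,q>0$ by

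$$p+q=\beta,\qquad\sin\pi p=R\sin\pi q,\qquad\text{that is,}\quad\cot\pi q=\frac{R+\cos\pi\beta}{\sin\pi\beta}.\tag{3.1}$$

They are unique, because $\sin\pi p/\sin\pi(\beta-p)$ increases strictly from $0$ to $\infty$ on $(0,\beta)$.

Put $r=(3-\beta)/(1-\beta)$ and $t_i=i^r$. For $1\le i\le2N$ let $I_i=(t_{i-1},t_i]$, with length $\ell_i$. Then $\ell_i^{1-\beta}\asymp i^2$. Let $I_0=\mathbb R\setminus(0,t_{2N}]$, and set

$$\kappa(t)=\begin{cases}R\,t^{-1-\beta},&t>0,\\ |t|^{-1-\beta},&t<0,\end{cases}\qquad c_{ij}=\int_{I_i}\int_{I_j}\kappa(t-t')\,dt'\,dt\quad(i\ne j),\qquad c_{ii}=0 .$$

An interval $I$ of length $\ell$ satisfies

$$\int_I\int_{I^c}\kappa(t-t')\,dt'\,dt=\int_{I^c}\int_I\kappa(t-t')\,dt'\,dt=\frac{(1+R)\,\ell^{1-\beta}}{\beta(1-\beta)}.\tag{3.2}$$

Hence the $c_{ij}$ are finite, and the matrix is *balanced*: each row has the same sum as the corresponding column.

We eliminate the indices in decreasing order (Kron reduction). Put $c^{2N}=c$ and, for $k=2N,\dots,1$,

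$$d_k=\sum_{j=0}^{k-1}c^k_{kj},\qquad c^{k-1}_{ij}=c^k_{ij}+\frac{c^k_{ik}c^k_{kj}}{d_k}\quad(0\le i,j<k).\tag{3.3}$$

By induction, each step preserves the remaining row and column sums. So every $c^k$ is balanced and $d_k=\sum_{i<k}c^k_{ik}$. Finally, put

$$\xi_k=c^k_{k0},\qquad\alpha_k=\frac{\xi_k}{d_k},\qquad w_k=\frac{c^k_{k0}c^k_{0k}}{d_k},\qquad W=\sum_{k=1}^Nw_k .$$

**Algorithm 3.1.**

**Step 0.** Choose $N,\beta,R$, a number $\lambda_1>0$ and a point $v_1\in C$. Set $k=1$.

**Step 1.** Form the two inertial terms

$$y_k=\frac1{d_k}\sum_{j=1}^{k-1}c^k_{kj}x_j,\qquad g_k=\frac1{d_k}\sum_{j=1}^{k-1}c^k_{jk}F(x_j),$$

and let $B_k(z)=\xi_k\big(F(y_k+\alpha_kz)-g_k\big)+w_kG(z)$.

**Step 2.** Compute

$$z_k=P_C\big(v_k-\lambda_k^{-1}B_k(v_k)\big),\qquad x_k=y_k+\alpha_kz_k,\qquad v_{k+1}=P_C\big(v_k-\lambda_k^{-1}B_k(z_k)\big).$$

**Step 3.** Set $\lambda_{k+1}=\lambda_k+D^{-2}\max\{e_k,0\}$, where

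$$e_k=\langle B_k(z_k)-B_k(v_k),z_k-v_{k+1}\rangle-\frac{\lambda_k}2\big(\|z_k-v_k\|^2+\|v_{k+1}-z_k\|^2\big).$$

**Step 4.** If $k<N$, increase $k$ and go to Step 1. Otherwise return $\bar z=W^{-1}\sum_{k=1}^Nw_kz_k$.

**Remark 3.1** For $z\in C$, the point $y_k+\alpha_kz$ is a convex combination of points of $C$. Each iteration evaluates $F$ and $G$ twice, and neither $L$ nor $\omega$ is used. Step 2 is the extragradient step in the form of [13], and Step 3 is a variant of the rule in [9]. Evaluating $F$ at averages and $G$ at the points $z_k$ follows the treatment of gradients in [6]; see also [7].

The analysis rests on the inequality

$$\sum_{i,j=0}^{2N}c_{ij}\langle F(x_i),x_i-x_j\rangle\ge0\qquad\forall x_0,\dots,x_{2N}\in C.\tag{3.4}$$

Monotonicity gives it for $R=1$. For gradients it holds for all $R$, as in the work of Zames and Falb [18]. The next lemma gives an admissible asymmetry for sectorial maps. Its proof uses a nonsymmetric form of the Caffarelli–Silvestre extension [5], of the kind studied by Kwaśnicki and Mucha [10].

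**Lemma 3.1** *If $F$ is $\theta$-sectorial and $R=e^{\pi(1-\beta)\cot\theta}$, then (3.4) holds.*

**Proof.** By Lemma 2.1(iii), we may assume that $H$ is finite-dimensional and that $F$ is smooth near the convex hull of the $x_i$. Let $x(t)=x_i$ on $I_i$, and write

$$x(t)=x_0+\sum_{j=0}^{2N}\Delta_j1_{\{t>t_j\}},\qquad\sum_j\Delta_j=0 .$$

Put $b=(1-\beta)\cot\theta$. Let $\Xi$ be the distribution function with density

$$\Xi'(y)=K_0(1+y^2)^{-(1+\beta)/2}e^{b\arctan y}.$$

For $s>0$ define

$$X(t,s)=\int x(t-sy)\,\Xi'(y)\,dy=x_0+\sum_j\Delta_j\,\Xi\Big(\frac{t-t_j}s\Big).$$

This point lies in the convex hull of the $x_i$. The identity $(1+y^2)\Xi''=(b-(1+\beta)y)\Xi'$ gives

$$X_{tt}+X_{ss}+\frac{1-\beta}s\,(X_s-\cot\theta\,X_t)=0 .$$

Therefore $Z=s^{1-\beta}(\cot\theta\,X_t-X_s)$ satisfies

$$Z_s=\partial_t\big[s^{1-\beta}(X_t+\cot\theta\,X_s)\big].$$

Let $Y=F(X)-F(x_0)$ and $E(s)=\int\langle Y,Z\rangle\,dt$. Since $x-x_0$ has compact support, $X-x_0$ and its first two derivatives are $O(|t|^{-1-\beta})$ as $|t|\to\infty$, locally uniformly in $s>0$. We may thus differentiate under the integral and integrate by parts:

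$$E'(s)=s^{1-\beta}\int\Big[\cot\theta\,\big(\langle Y_s,X_t\rangle-\langle Y_t,X_s\rangle\big)-\langle Y_s,X_s\rangle-\langle Y_t,X_t\rangle\Big]dt .$$

By (2.2), $E'(s)\le0$.

To find the limits of $E$, note that $Z=\sum_j\Delta_jZ_0(t-t_j,s)$, where

$$Z_0(t,s)=K_0\,(t+s\cot\theta)(t^2+s^2)^{-(1+\beta)/2}e^{b\arctan(t/s)} .$$

We have $|Z_0|\lesssim(|t|+s)^{-\beta}$ and $|\partial_tZ_0|\lesssim(|t|+s)^{-1-\beta}$. Since $\sum\Delta_j=0$, it follows that $\|Z\|\lesssim(|t|+s)^{-1-\beta}$ when $|t|+s$ is large. As $Y$ is bounded, $E(s)\to0$ for $s\to\infty$. Hence $E\ge0$.

As $s\to0$, for $t\notin\{t_j\}$ we have $X(t,s)\to x(t)$ and, because $R=e^{\pi b}$,

$$Z(t,s)\to K_0\beta e^{-\pi b/2}\int\kappa(t-t')\,(x(t)-x(t'))\,dt' .$$

The bounds above and $\beta<1$ justify dominated convergence. We obtain

$$\sum_{i,j} c_{ij}\langle F(x_i)-F(x_0),x_i-x_j\rangle\ge0 .$$

The contribution of $F(x_0)$ vanishes because $c$ is balanced. □

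**Lemma 3.2** *If $F$ is $\theta$-sectorial of linear–convex type and $\beta=1-2\theta/\pi$, then (3.4) holds for every $R>0$.*

**Proof.** Write $f_i=F(x_i)$ and $x_i=Sf_i+\chi_i$ with $\chi_i\in\partial\varphi(f_i)$. By balance, the sum in (3.4) equals

$$\sum c_{ij}\langle f_j-f_i,\chi_j\rangle+\sum c_{ij}\langle f_i-f_0,S(f_i-f_j)\rangle .$$

The first sum is at least $\sum c_{ij}(\varphi(f_j)-\varphi(f_i))=0$.

Let $f=f_i-f_0$ on $I_i$. By Plancherel's theorem, the second sum is a positive multiple of

$$\int\operatorname{Re}\Big[\big(R(\mathrm i\eta)^\beta+(-\mathrm i\eta)^\beta\big)\langle S\hat f(\eta),\hat f(\eta)\rangle\Big]d\eta .$$

The integral converges absolutely because $\|\hat f(\eta)\|\lesssim\min\{1,1/|\eta|\}$. The arguments of the two factors have absolute values at most $\pi\beta/2=\pi/2-\theta$ and $\theta$. So the integrand is nonnegative. □

**Lemma 3.3** *Assume (3.4) and let $G$ be monotone. Then, for every $u\in C$,*

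$$W\langle F(u)+G(u),\bar z-u\rangle\le\sum_{k=1}^N\langle B_k(z_k),z_k-u\rangle .$$

**Proof.** Put $x_0=u$. For $N<k\le2N$, extend the definitions of $y_k$, $g_k$ and $x_k$ by taking $z_k=u$. Let

$$\mathcal E_k=\sum_{i,j\le k}c^k_{ij}\langle F(x_i),x_i-x_j\rangle .$$

Formula (3.3) and balance give

$$\begin{aligned}\mathcal E_k-\mathcal E_{k-1}&=d_k\Big\langle F(x_k)-\sum_{i=0}^{k-1}\frac{c^k_{ik}}{d_k}F(x_i),\ x_k-\sum_{j=0}^{k-1}\frac{c^k_{kj}}{d_k}x_j\Big\rangle\\&=\big\langle\xi_k(F(x_k)-g_k)-w_kF(u),\ z_k-u\big\rangle .\end{aligned}$$

These differences vanish for $k>N$. Also $\mathcal E_0=0$, and $\mathcal E_{2N}\ge0$ by (3.4). Sum over $k$ and add the inequalities $w_k\langle G(z_k)-G(u),z_k-u\rangle\ge0$. □

**Lemma 3.4** *Let $0<a<p$ and $0<a'<q$. For $1\le k\le N$,*

$$d_k\gtrsim k^2,\qquad c^k_{k0}\lesssim k^{2-a},\qquad c^k_{0k}\lesssim k^{2-a'},\qquad W\gtrsim N^{3-\beta},$$

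*with constants depending only on $\beta,R,a,a'$.*

**Proof.** Elimination does not decrease entries. Therefore

$$d_k\ge\int_{I_k}\int_{-\infty}^{t_{k-1}}\kappa(t-t')\,dt'\,dt\gtrsim\ell_k^{1-\beta}\asymp k^2 .$$

We have $w_k=c^{k-1}_{00}-c^k_{00}$, and the sum of row $0$ is preserved. Hence

$$W=\sum_{j=1}^Nc^N_{0j}\ge\sum_{j=1}^Nc_{0j}\gtrsim t_N^{1-\beta}=N^{3-\beta}.$$

To bound $c^k_{k0}$ we construct a barrier. Write $\mathcal Lg(t)=\int\kappa(t-t')(g(t')-g(t))\,dt'$ and take $g(t)=(t-t_k)_+^a$. Euler's beta integral gives, for $t>t_k$,

$$\mathcal Lg(t)=-K_1(t-t_k)^{a-\beta},\qquad K_1=\frac{\Gamma(1-\beta)\Gamma(1+a)\Gamma(\beta-a)}{\pi\beta}\big(R\sin\pi(\beta-a)-\sin\pi a\big).$$

Here $K_1>0$, since $a<p$.

Let $\bar g=g(t_{i-1})$ on $I_i$ for $i\ge1$, and $\bar g=g$ on $I_0$. Then $\bar g\le g$. Fix $k<i\le2N$ and put $s_i=t_i-t_k$. The oscillation $o_i$ of $g$ on $I_i$ is at most $\ell_is_i^{a-1}$. Writing differences of $g$ as integrals of $g'$ and using (3.2), we get

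$$\iint_{I_i\times I_i}\kappa(t-t')\,|g(t')-g(t)|\,dt'\,dt\lesssim o_i\ell_i^{1-\beta}.$$

For $t\in I_i$ and $t'\notin I_i$ we have $\bar g(t')-\bar g(t)\le g(t')-g(t)+o_i$. A second use of (3.2) gives

$$\int_{I_i}\mathcal L\bar g\le\ell_is_i^{a-\beta}\big(-K_1+K_2(\ell_i/s_i)^{1-\beta}\big).\tag{3.5}$$

Direct integration also gives

$$\int_{I_i}\mathcal L1_{(t_k,\infty)}\le-\frac R\beta\,\ell_is_i^{-\beta},\qquad\int_{I_i}\mathcal L1_{(-\infty,0]}\lesssim\ell_it_i^{-\beta}\le t_k^{-a}\ell_is_i^{a-\beta}.\tag{3.6}$$

Since $\ell_i/s_i\le r/(i-k)$, the bracket in (3.5) is at most $-K_1/2$ once $i-k$ exceeds a fixed constant. For the remaining $i$ we have $s_i\lesssim\ell_k$. So there is a constant $A_1>0$ such that

$$\int_{I_i}\mathcal L\big(\bar g+A_1\ell_k^a1_{(t_k,\infty)}\big)\le-\frac{K_1}2\,\ell_is_i^{a-\beta}\qquad(k<i\le2N).$$

By (3.6), for a sufficiently large constant $A_2\ge1$ the function

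$$\chi=1_{(-\infty,0]}+A_2t_k^{-a}\big(\bar g+A_1\ell_k^a1_{(t_k,\infty)}\big)$$

satisfies $\int_{I_i}\mathcal L\chi\le0$ for all $i>k$. It vanishes on $I_1,\dots,I_k$. It is at least $1$ on $I_0$, because $t_{2N}\ge2t_k$.

Put $\chi_0=1$, let $\chi_i$ be the value of $\chi$ on $I_i$ for $i\ge1$, and define

$$\Lambda_i^m=\sum_{j\le m}c^m_{ij}(\chi_j-\chi_i).$$

Then $\Lambda_i^{2N}\le\int_{I_i}\mathcal L\chi$ for $i\ge1$, and (3.3) gives

$$\Lambda_i^{m-1}=\Lambda_i^m+\frac{c^m_{im}}{d_m}\Lambda_m^m .$$

Downward induction on $m$ shows that $\Lambda_i^m\le0$ for $k<i\le m$. Consequently

$$c^k_{k0}=\Lambda_k^k\le\Lambda_k^{2N}\le\int_{I_k}\mathcal L\chi\lesssim\ell_kt_k^{-\beta}+t_k^{-a}\ell_k^{1+a-\beta}\lesssim k^{2-a}.$$

Finally, transposing $c$ replaces $R$ by $1/R$, up to a constant factor, and this exchanges $p$ and $q$. The bound for $c^k_{0k}$ follows. □

## 4 Convergence Analysis

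**Theorem 4.1** *Assume (C1) and (C2). Run Algorithm 3.1 with one of the following choices:*

*(a) any $\beta\in(0,1)$ and $R=e^{\pi(1-\beta)\cot\theta}$;*

*(b) $\beta=1-2\theta/\pi$ and any $R>0$, provided that $F$ is of linear–convex type.*

*Let $p,q$ be given by (3.1). For every $\varepsilon>0$ there is $K=K(\beta,R,\varepsilon)$ such that*

$$\operatorname{Gap}(\bar z)\le KN^\varepsilon\left[\frac{LD^{1+\nu}}{N^{(1+\nu)/2+\nu p-q}}+\frac D{\sqrt N}\,\omega\Big(\frac D{\sqrt N}\Big)\right]+\frac{K\lambda_1D^2}{N^2}.\tag{4.1}$$

**Proof.** Inequality (3.4) holds by Lemma 3.1 or Lemma 3.2. For $u\in C$, the two projections in Step 2 give

$$\langle B_k(z_k),v_{k+1}-u\rangle\le\frac{\lambda_k}2\big(\|v_k-u\|^2-\|v_{k+1}-u\|^2-\|v_{k+1}-v_k\|^2\big),$$

$$\langle B_k(v_k),z_k-v_{k+1}\rangle\le\frac{\lambda_k}2\big(\|v_{k+1}-v_k\|^2-\|v_{k+1}-z_k\|^2-\|z_k-v_k\|^2\big).$$

Adding them, we obtain

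$$\langle B_k(z_k),z_k-u\rangle\le\frac{\lambda_k}2\big(\|v_k-u\|^2-\|v_{k+1}-u\|^2\big)+e_k .$$

The sequence $\lambda_k$ is nondecreasing and $\sum e_k\le D^2\lambda_{N+1}$. Summation and Lemma 3.3 yield

$$\operatorname{Gap}(\bar z)\le\frac{3D^2\lambda_{N+1}}{2W}.\tag{4.2}$$

Apply Lemma 3.4 with $p-a\le\varepsilon/2$ and $q-a'\le\varepsilon/2$. For $k\le N$,

$$\xi_k\alpha_k^\nu\lesssim N^{2-(1+\nu)p+\varepsilon},\qquad w_k\lesssim N^{2-\beta+\varepsilon}.$$

So all the $B_k$ have the concave modulus of continuity

$$\Omega(s)=K_3N^{2-\beta+\varepsilon}\big(LN^{q-\nu p}s^\nu+\omega(s)\big).$$

Put $\rho=D/\sqrt N$ and $\mu=\Omega(\rho)/\rho$. Concavity gives $\Omega(s)\le\mu(\rho+s)$ and $\Omega(D)\le\mu D$. In particular $e_k\le\mu D^2$, so no step increases $\lambda_k$ by more than $\mu$.

If $\lambda_k\ge2\mu$, write $s=\|z_k-v_k\|$ and $s'=\|v_{k+1}-z_k\|$. Then

$$e_k\le\mu(\rho+s)s'-\mu(s^2+s'^2)\le\frac{\mu\rho^2}2,$$

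so the increase is at most $\mu/(2N)$. It follows that $\lambda_{N+1}\le\lambda_1+4\mu$. Substituting this and $W\gtrsim N^{3-\beta}$ into (4.2) proves (4.1). □

**Corollary 4.1** *The first inequality in (1.3) holds. In particular,*

$$\mathcal A(\theta,\nu)\ge\max\Big\{0,\ \nu-(1+\nu)\frac\theta\pi\Big\},\qquad\text{and}\qquad\mathcal A(\theta,\nu)>0\ \text{ if }\ \nu>e^{-\pi\cot\theta}.$$

*For maps of linear–convex type, every gain smaller than $\nu(1-2\theta/\pi)$ is attainable.*

**Proof.** Take $G=0$ and $\lambda_1=LD^{\nu-1}$. The last term of (4.1) is then dominated by the first.

In case (a), as $\beta\to0$ we have $p,q\to0$ and $p/q\to e^{\pi\cot\theta}$. As $\beta\to1$, (3.1) gives $\cot\pi q\to\cot\theta$, so $(p,q)\to(1-\theta/\pi,\theta/\pi)$.

In case (b), $(p,q)\to(\beta,0)$ as $R\to\infty$. □

**Remark 4.1** Suppose that (1.2) holds and $\nu=1/2$. The choice $\beta=1/2$ gives $q\approx0.1222$ and $p\approx0.3778$. For small $\varepsilon$, the first term in (4.1) is then $O(N^{-0.816})$, whereas the optimal monotone rate is $N^{-0.75}$.

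## 5 Worst-case examples

In this section $H=\ell_2$ and $C=\{x\ge0:\|x\|\le D/2\}$. A *method* is any deterministic procedure that knows $C$ and the parameters of the class, makes at most $N$ evaluations at points of $C$, and returns a point of $C$. A map $F$ defines an instance of (1.1) through $T(x,y)=\langle F(x),y-x\rangle$ and $\psi=0$.

Call $f:[0,\infty)^d\to(-\infty,0]^d$ a *chain with threshold $\epsilon_0>0$* if, for each $t$, on the set $\{y_t\le\epsilon_0\}$ the vector $f(y)$ depends only on $y_1,\dots,y_t$ and has $f_j(y)=0$ for $j>t$. We use the resisting oracle technique of Nemirovski and Yudin [14].

**Lemma 5.1** *Let $f$ be such a chain with $d>N$. Let $y^*\ne0$ satisfy $f_j(y^*)=0$ for $j\le N$, put $\delta=D/(2\|y^*\|)$, and let $\sigma>0$. For every method there is an embedding $U$ of $\mathbb R^d$ onto $d$ coordinates of $\ell_2$ such that, for the map $x\mapsto\sigma Uf(U^*x/\delta)$, the output satisfies*

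$$\operatorname{Gap}\ge\sigma\delta\sum_{j>N}|f_j(y^*)|\,(y_j^*-\epsilon_0).$$

**Proof.** We may assume that exactly $N$ queries are made. After the $t$-th query, choose an unused coordinate $i_t$ at which that query is at most $\delta\epsilon_0$. By the chain property, the answer is determined by $i_1,\dots,i_t$, whatever the later choices are.

At the end, choose unused coordinates $i_{N+1},\dots,i_d$ at which the output is at most $\delta\epsilon_0$. Put $Ue_t=e_{i_t}$ and test the gap at $u=\delta Uy^*\in C$. □

This embedding preserves monotonicity, cyclic monotonicity and (2.1).

**Example 5.1.** Let $0<\theta\le\pi/2$, $\tau=1-2\theta/\pi$ and $d=2N+2$. Write $(1-z)^{-1-\tau}=\sum_j\sigma_jz^j$. The $\sigma_j$ are nondecreasing, $\sigma_0=1$, and $\sigma_j\asymp(j+1)^\tau$. On $\mathbb R^d$ define

$$(Sm)_i=-\sum_{j>i}\sigma_{j-i-1}m_j,\qquad b_i=i/d .$$

The shift of the index is the one in the shifted Grünwald formula [12]. Let $\Delta$ be the probability simplex, and put $f(y)=-m$, where $m\in\Delta$ solves

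$$\langle y+b+Sm,\ m'-m\rangle\ge0\qquad\forall m'\in\Delta.\tag{5.1}$$

**Theorem 5.1** *Let $\omega$ be a modulus as in (C2) and let $0<\theta\le\pi/2$. For every method there is a monotone map with modulus $\omega$ for which*

$$\operatorname{Gap}\ge c_\theta\,\frac D{\sqrt N}\;\omega\big(DN^{-3/2+2\theta/\pi}\big),\qquad c_\theta>0 .$$

*If $\theta<\pi/2$, the map is $\theta$-sectorial and of linear–convex type. If $\theta=\pi/n$, it is $n$-cyclically monotone.*

**Proof.** *The matrix.* Let $v\in\mathbb C^d$ have sum zero and put $\hat v(\eta)=\sum v_je^{-\mathrm ij\eta}$. Then

$$\langle Sv,v\rangle=\frac1{2\pi}\int_0^{2\pi}\big(2\sin\tfrac\eta2\big)^{-1-\tau}e^{\mathrm i(1-\tau)(\eta-\pi)/2}\,|\hat v(\eta)|^2\,d\eta .$$

To see this, use the power series of $-z(1-z)^{-1-\tau}$ on circles of radius tending to $1$. Dominated convergence applies because $\hat v(0)=0$.

The multiplier has argument in $[-\theta,\theta]$ and real part at least $\frac12(2\sin\frac\eta2)^{-\tau}\ge\frac14$. Hence (5.1) has a unique solution, $f$ is monotone, and

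$$\|f(y)-f(y')\|\le4\min\{\|y-y'\|,1\}.$$

*The class.* The points $y$ for which $m$ has a given support form a convex set, on which $m$ is affine. Almost every $y$ is interior to one of these finitely many sets. There, a complex increment $\zeta$ of $y$ gives an increment $v$ of $m$ with sum zero, and $\zeta+Sv$ is constant on the support. So $\langle f'(y)\zeta,\zeta\rangle=\langle v,Sv\rangle$, and Lemma 2.1(ii) gives sectoriality when $\theta<\pi/2$.

Let $S_0$ be the compression of $S$ to the vectors of sum zero, extended by zero on the constant vectors. Then (5.1) reads $y\in S_0f(y)+\partial\varphi(f(y))$, where $\varphi$ is the indicator of $-\Delta$ plus a linear function. Thus $f$ is of linear–convex type, and this persists after embedding.

Let $\theta=\pi/n$. For a cycle $y^1,\dots,y^n$ with values $f^k$, the cyclic sum equals $\sum\langle f^k-f^{k-1},y^k\rangle$. The subgradient part is nonnegative by convexity. The $S_0$ part is nonnegative by the discrete Fourier transform, since $|\arg(1-e^{2\pi\mathrm ij/n})|\le\pi/2-\pi/n$ for $0<j<n$.

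*The chain property.* Take $\epsilon_0=1/(2d)$ and suppose $y_t\le\epsilon_0$. The coordinates of $y+b+Sm$ are minimal on the support of $m$. If the last index $j$ of the support exceeded $t$, coordinate $j$ would be at least $(t+1)/d$, while coordinate $t$ is at most $\epsilon_0+t/d$. This is impossible. So $m$ is supported in $\{1,\dots,t\}$ and is the unique solution of (5.1) on that face.

*The test point.* Put $m^*=\frac12(e_{N+1}+e_d)$ and $y^*_i=1-b_i-(Sm^*)_i\ge0$. Then

$$f(y^*)=-m^*,\qquad y^*_{N+1}\ge\sigma_N/2,\qquad\|y^*\|\lesssim N^{1/2+\tau}.$$

In Lemma 5.1 choose $\sigma=\omega(\delta)/4$. The resulting map has modulus $\omega(\delta)\min\{s/\delta,1\}\le\omega(s)$. Its gap is at least $\sigma\delta(\sigma_N/4-\epsilon_0)\ge\sigma\delta\sigma_N/8$. Since $\delta\gtrsim DN^{-1/2-\tau}$, concavity of $\omega$ completes the proof. □

Taking $\omega(s)=Ls^\nu$ gives $\mathcal A(\theta,\nu)\le\nu(1-2\theta/\pi)$. By Corollary 4.1, this gain is exact when $\nu=1$, and for all $\nu$ on maps of linear–convex type. The case $\theta=\pi/2$ shows that the term for $G$ in (4.1) is optimal up to $N^\varepsilon$.

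The next example is harder when $\theta$ is near $\pi/2$. It uses the weaker continuity requirement to control the angle.

**Example 5.2.** Let $0<\nu<1$ and $0<\tau\le1$. Put $d=N+1$, $\mu=1/(2d)$ and $h(s)=s_+^{1/\nu}$. For $y\in[0,\infty)^d$, start with $P_1=1$. For $t=1,\dots,d$, let $\hat m_t\ge0$ be the unique solution of

$$\hat m_t+y_t^\nu\,\hat m_t^{\tau\nu}=(P_t)_+,\tag{5.2}$$

and set

$$m_t=\max\{\mu,\hat m_t\},\qquad P_{t+1}=P_t-m_t,\qquad f_t(y)=-\frac{m_t^{1+\tau}-\mu^{1+\tau}}{1+\tau}.$$

These functions are continuous on the orthant and locally Lipschitz in its interior. Also $m_t\le1$.

**Lemma 5.2** *This map $f$ is $\theta$-sectorial, where $\cot^2\theta=2\tau(1-\nu)$. Moreover, $\|f(y)-f(y')\|\le8\|y-y'\|^\nu$.*

**Proof.** By continuity it suffices to work in the open orthant. If $m_t>\mu$, then $P_{t+1}>0$ and, locally,

$$y_t=h(P_{t+1})\,m_t^{-\tau}.\tag{5.3}$$

Take a point at which all the $m_t$ are differentiable. For $\zeta\in\mathbb C^d$, let $v_t$ and $V_t$ be the complexified derivatives of $m_t$ and $P_t$ in the direction $\zeta$. Then $V_1=0$ and $v_t=V_t-V_{t+1}$. Also $v_t=0$ whenever $m_t=\mu$, since $m_t$ is then at a minimum.

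Put $a_t=h'(P_t)$, a nonnegative nonincreasing sequence. Differentiating (5.3) gives

$$Q:=\langle f'(y)\zeta,\zeta\rangle=\sum_t\Big[-a_{t+1}v_t\overline{V_{t+1}}+\tau\,\frac{h(P_{t+1})}{m_t}\,|v_t|^2\Big].$$

We use $-2\operatorname{Re}(v_t\overline{V_{t+1}})=|v_t|^2+|V_{t+1}|^2-|V_t|^2$ and sum by parts. This yields

$$\operatorname{Re}Q\ge\frac12\sum_t\Big[(a_t-a_{t+1})|V_t|^2+\Big(a_{t+1}+2\tau\frac{h(P_{t+1})}{m_t}\Big)|v_t|^2\Big].\tag{5.4}$$

Since $\operatorname{Im}(v_t\overline{V_{t+1}})=\operatorname{Im}(v_t\overline{V_t})$, we also have

$$|\operatorname{Im}Q|\le\sum_ta_{t+1}|v_t||V_t|.\tag{5.5}$$

*Sectoriality.* Only indices with $P_{t+1}>0$ contribute to (5.5). For such an index put $\rho=P_t/P_{t+1}>1$. By the arithmetic–geometric mean inequality, its contribution to (5.4) is at least

$$a_{t+1}|v_t||V_t|\,\sqrt{(\rho^{1/\nu-1}-1)\Big(1+\frac{2\tau\nu}{\rho-1}\Big)} .$$

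Now

$$\rho^{1/\nu-1}-1\ge\frac{1-\nu}\nu\log\rho\ge\frac{1-\nu}\nu\cdot\frac{2(\rho-1)}{\rho+1}.$$

Because $\tau\nu\le1$, the expression under the square root is at least

$$\frac{1-\nu}\nu\cdot\frac{2(\rho-1+2\tau\nu)}{\rho+1}\ge2\tau(1-\nu)=\cot^2\theta .$$

Thus $\operatorname{Re}Q\ge\cot\theta\,|\operatorname{Im}Q|$, and Lemma 2.1(ii) applies.

*Hölder continuity.* For $0\le\lambda\le1$ put

$$m_t^\lambda=(P_t-\lambda)_+-(P_{t+1}-\lambda)_+ .$$

The vector $m^0-m^\lambda$ is nonnegative and has sum at most $\lambda$. If $P_{t+1}\ge0$, then $m_t^0=m_t$. If $P_{t+1}<0$, then $m_t^0\le m_t=\mu$. In both cases $m_t=\max\{\mu,m_t^0\}$, so

$$\|f(y)-f(y')\|\le\eta:=\|m^0(y)-m^0(y')\|\le\sqrt2 .$$

Parametrize the segment from $y'$ to $y$ by $[0,1]$, and denote derivatives along it by a dot. The calculation leading to (5.4) holds almost everywhere on the segment. For $\lambda\notin\{P_1,\dots,P_{d+1}\}$,

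$$\dot m_t^\lambda=V_t1_{\{P_{t+1}<\lambda<P_t\}}+v_t1_{\{\lambda<P_{t+1}\}}.$$

Therefore (5.4) implies

$$\langle\dot f,\dot y\rangle\ge\frac12\int_0^1h''(\lambda)\|\dot m^\lambda\|^2\,d\lambda .$$

Integrate along the segment and apply the Cauchy–Schwarz inequality. Since $\|m^\lambda(y)-m^\lambda(y')\|\ge\eta/2$ for $\lambda\le\eta/4$, we get

$$\eta\,\|y-y'\|\ge\langle f(y)-f(y'),y-y'\rangle\ge\frac{\eta^2}8\,h'(\eta/4).$$

Hence $\eta\le4(2\nu)^\nu\|y-y'\|^\nu\le8\|y-y'\|^\nu$. □

**Theorem 5.2** *Let $0<\nu<1$ and $0<\theta<\pi/2$, and put $\tau=\cot^2\theta/(2(1-\nu))$. There is $c=c(\theta,\nu)>0$ such that, for every $N\ge1$ and every method, some $F$ satisfying (C1) gives, with $G=0$,*

$$\operatorname{Gap}\ge c\,LD^{1+\nu}N^{-(1+\nu)/2-(1+\nu)\tau}.$$

**Proof.** For $\tau>1$ the assertion follows from Theorem 5.1. Otherwise take $f$ from Example 5.2 and put

$$\epsilon_0=\min\{\mu^{1/\nu},\ 8^{-1/\nu}/2\}.$$

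If $y_t\le\epsilon_0$, then (5.2) gives $P_{t+1}\le y_t^\nu\le\mu$. So $m_j=\mu$ and $f_j(y)=0$ for all $j>t$. The first $t$ coordinates of $f$ depend only on $y_1,\dots,y_t$. Thus $f$ is a chain with threshold $\epsilon_0$.

Choose $y_t^*=\mu^{-\tau}$ for $t\le N$. Then $m_t=\mu$ and $f_t(y^*)=0$ for these $t$, and $P_d=1-N\mu>1/2$. Put

$$y_d^*=(P_d-3/8)^{1/\nu}(3/8)^{-\tau}\in[8^{-1/\nu},3].$$

This gives $m_d=3/8$, while $\mu\le1/4$. Therefore

$$|f_d(y^*)|\,(y_d^*-\epsilon_0)\gtrsim1,\qquad\|y^*\|\lesssim N^{1/2+\tau}.$$

Apply Lemma 5.1 with $\sigma=L\delta^\nu/8$. By Lemma 5.2, the resulting map satisfies (C1). Its gap is at least a constant times $L\delta^{1+\nu}$, and $\delta\gtrsim DN^{-1/2-\tau}$. □

This completes the proof of (1.3).

**Corollary 5.1** *We have $\mathcal A(\theta,1)=1-2\theta/\pi$. If $\theta\uparrow\pi/2$ and $\nu=\nu(\theta)\in(0,1]$, then*

$$\frac{\mathcal A(\theta,\nu)}{\mathcal A(\theta,1)}\longrightarrow\begin{cases}1,&\text{if }(1-\nu)/\cot\theta\to0,\\ 0,&\text{if }(1-\nu)/\cot\theta\to\infty.\end{cases}$$

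*For each fixed $\nu<1$ and all $\theta$ close enough to $\pi/2$, general $\theta$-sectorial $\nu$-Hölder problems are polynomially harder than those of linear–convex type.*

**Proof.** Corollary 4.1 and Theorem 5.1 give

$$\Big(1-\frac{2\theta}\pi\Big)-(1-\nu)\le\mathcal A(\theta,\nu)\le1-\frac{2\theta}\pi .$$

For $\nu<1$, Corollary 4.1 and Theorem 5.2 give $0\le\mathcal A(\theta,\nu)\le\cot^2\theta/(1-\nu)$. All the claims now follow from $1-2\theta/\pi\sim(2/\pi)\cot\theta$. □

**Remark 5.1** Example 5.2 concerns sectorial maps defined on the feasible set. We do not claim that it is $n$-cyclically monotone for any $n\ge3$, or that it extends to all of $H$ with the same angle. We also leave open whether $\mathcal A(\theta,\nu)=0$ for $\nu\le e^{-\pi\cot\theta}$.
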